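# A Study of Saddle-Point Escape with a Relative-Error Gradient Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient methods still reach stationary points when the gradient carries an adversarial relative error $\varepsilon<1$, whether the error is measured in norm or coordinate by coordinate. We ask whether saddle points can still be escaped, and find that the two error models are exponentially far apart. With a norm-wise error, finding a second-order stationary point in $\mathbb R^n$ takes $e^{\Theta(\varepsilon^2n)}$ queries. With a coordinate-wise error of any fixed size $\varepsilon<1$, a direction of negative curvature at a near-critical point can be found with $\mathrm{polylog}(n)$ queries, although plain gradient descent can be trapped. This yields second-order stationary points in $\mathrm{polylog}(n)$ queries under a local error bound, and in $\mathrm{poly}(n)$ queries in general. Without the error bound, we prove that a factor $\sqrt n$ is unavoidable, up to logarithms.

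## 1. Introduction

### 1.1. Problem formulation

Consider the problem
$$\min_{x\in\mathbb R^n} f(x), \tag{P}$$
where $f$ belongs to the class $\mathcal F(\Delta)$ of twice differentiable functions such that

- $\nabla f$ and $\nabla^2 f$ are $1$-Lipschitz (other constants reduce to this case by scaling);
- $f(0)-\inf f\le\Delta$.

A point $w$ is a *$(\delta,\gamma)$-second-order stationary point* (SOSP) if $\|\nabla f(w)\|\le\delta$ and $\nabla^2f(w)\succeq-\gamma\,\mathrm{Id}$. Throughout, $\varepsilon,\delta,\gamma\in(0,1)$.

The function is accessible only through one of the two erroneous oracles of Hallak & Levy (2024). A query at $x$ returns $\hat g=\mathcal O(x)$ with
$$\|\hat g-\nabla f(x)\|\le\varepsilon\|\nabla f(x)\| \qquad\textbf{(EO)},$$
or, in the coordinate-wise model suggested by floating-point arithmetic,
$$|\hat g_i-\nabla f(x)_i|\le\varepsilon|\nabla f(x)_i|\quad\forall i\in[n]\qquad\textbf{(CWEO)}.$$
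Methods may be randomized. The oracle may be adversarial and adaptive, but it does not know the method's future coin flips.

Hallak & Levy prove that, over a box, a CWEO preserves the first-order guarantees of the projected gradient method on nonconvex functions. They also observe that a CWEO never changes the sign of a partial derivative. We ask whether this robustness extends to second order. For the method itself it does not.

**Example 1.1** (a CWEO traps gradient descent). Let $u=\mathbf 1/\sqrt n$, $A=\mathrm{Id}-2uu^\top$ and $f(x)=\frac12x^\top Ax$. Start from a standard Gaussian $x$ with step-size $\eta\in(0,1)$. The gradient $g=Ax$ is also standard Gaussian. The oracle answers
$$\hat g_i=g_i+\vartheta|g_i|,\qquad \vartheta=\frac{(1+\eta)\sqrt n\,\langle u,x\rangle}{\eta\|g\|_1}.$$
Then $|\vartheta|\le\varepsilon$ except with probability exponentially small in $n$, and $x-\eta\hat g\perp u$. With exact answers from then on, the iterates converge to the saddle point $0$.

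The obstacle is that a random vector has correlation about $n^{-1/2}$ with the escape direction, which is far below $\varepsilon$. Our contributions determine when another method can overcome it.

- **With a CWEO, escape takes polylogarithmically many queries.** For every $\varepsilon<1$ we find negative curvature at a near-critical point, with no assumption on the rest of the Hessian's spectrum (Theorem 4.3). Under a local error bound this gives an SOSP in $\mathrm{polylog}(n)$ queries (Theorem 4.4).
- **With an EO, escape takes exponentially many queries.** Every method needs $e^{\Omega(\varepsilon^2n)}$ queries, even on a function with just three critical points, all nondegenerate. The order of the exponent is optimal (Theorems 5.1 and 5.2).
- **Without the error bound, the cost of a CWEO is polynomial.** A polynomial number of queries suffices, and the exponent of $n$ cannot be smaller than $1/2$ (Theorems 4.4 and 6.1).

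**Outline.** Section 2 describes the oracle near a critical point, and Section 3 presents the methods. Sections 4–6 state the guarantees, which Table 1 summarizes. Longer proofs are in the appendices.

*Table 1. Dependence on $n$ of the number of queries needed to find an SOSP. The lower bound $n^{1/2}$ is for $\gamma$ of order $1/\log n$.*

| Oracle | Functions | Queries | Location |
|---|---|---|---|
| Exact | all | $\mathrm{polylog}(n)$ | Jin et al. (2017) |
| CWEO | error bound | $\mathrm{polylog}(n)$ | Sec. 4 |
| CWEO | all | between $n^{1/2}$ and $n^{12}\,\mathrm{polylog}(n)$ | Secs. 4, 6 |
| EO | error bound, or all | $e^{\Theta(\varepsilon^2n)}$ | Sec. 5 |

**Literature.** With exact gradients, perturbed gradient descent escapes saddle points at a polylogarithmic cost in $n$ (Jin et al., 2017), and Simchowitz et al. (2017) give a logarithmic lower bound for the underlying eigenvector problem.

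The closest results on adversarial errors depend polynomially on the dimension. The noisy power method of Hardt & Price (2014) needs the error along the target eigenvector to be of order $n^{-1/2}$. Davis et al. (2022) allow a gradient error $a\|\nabla f\|+b$, with tolerances that shrink with $n$. Yin et al. (2019) treat additive errors, with a curvature guarantee that deteriorates with $n$. Other works use extra information: Li & Wright (2023) have an approximate Hessian, and the error feedback of Avdiukhin & Yaroslavtsev (2021) needs the gradient before compression. Recent analyses of the EO concern convex problems or first-order stationarity (Vernimmen & Glineur, 2025; Vasin & Gasnikov, 2026). We know of no earlier second-order guarantee from gradients alone under an adversarial relative error of constant size.

Several of our tools are borrowed. Recovering magnitudes from signs by Gaussian dithering is familiar from one-bit compressed sensing (Knudson et al., 2016). There the dither is added independently to each measurement. Here it can be added only to the query, so it reaches the coordinates with unknown scales and correlations. Our reweighting is in the spirit of iterative leverage-score computations (Cohen & Peng, 2015). Hiding a random direction is a standard device, used for inexact function values by Jin et al. (2018). The periodic slope in Section 6 is adapted from Chewi et al. (2023).

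**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\circ$ is the entrywise product. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$. Vectors indexed by $I\subseteq[n]$ are padded with zeros when needed.

### 1.2. Mathematical preliminaries

Since the Hessian is $1$-Lipschitz, Taylor's formula and the trapezoid rule give
$$\|\nabla f(x+y)-\nabla f(x)-\nabla^2f(x)y\|\le\tfrac12\|y\|^2,\tag{1}$$
$$\left|f(x+y)-f(x)-\langle\nabla f(x),y\rangle-\tfrac12y^\top\nabla^2f(x)y\right|\le\tfrac16\|y\|^3,\tag{2}$$
$$\left|f(x+y)-f(x)-\tfrac12\langle\nabla f(x)+\nabla f(x+y),y\rangle\right|\le\tfrac1{12}\|y\|^3.\tag{3}$$

A *gradient step* is $w^+=w-\eta\,\mathcal O(w)$ with $\eta=(1-\varepsilon)/4$. For either oracle, the descent lemma yields
$$f(w^+)\le f(w)-a\|\nabla f(w)\|^2,\qquad \|w^+-w\|\le\tfrac12\|\nabla f(w)\|,\qquad a:=\tfrac18(1-\varepsilon)^2.\tag{4}$$

**Definition 1.2** (error bound; cf. Luo & Tseng, 1993). Let $K\ge1$. The function $f$ satisfies $\mathrm{EB}(K)$ if every $x$ with $\|\nabla f(x)\|\le1/K$ lies within distance $K\|\nabla f(x)\|$ of a critical point.

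The condition holds when the Hessian is uniformly invertible wherever the gradient is small. It also permits manifolds of critical points.

The next lemma is a routine consequence of Mehler's formula and the Schur product theorem.

**Lemma 1.3** (correlated dithers). *Let $A$ be symmetric with $\|A\|\le1$, and suppose its rows $i\in I$ have norms $\alpha_i>0$. Let $z^1,z^2,z^3$ be independent standard Gaussian vectors, and let $Y_i$ be a square-integrable function of $X_i=((Az^j)_i/\alpha_i)_{j\le3}$. Then for all $c\in\mathbb R^I$,*
$$\operatorname{Var}\Big(\sum_i c_i\alpha_iY_i\Big)\le\sum_ic_i^2\operatorname{Var}(Y_i).$$

*Proof.* Let $\Gamma_{ij}=(A^2)_{ij}/(\alpha_i\alpha_j)$, which is a correlation matrix. Expand $Y_i=\sum_{m\in\mathbb N^3}\psi_{im}h_m(X_i)$ in orthonormal Hermite polynomials. Since $\mathbb E\,h_m(X_i)h_{m'}(X_j)=\mathbb 1_{m=m'}\Gamma_{ij}^{|m|}$, the variance equals
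$$\sum_{m\ne0}\sum_{i,j}(c_i\psi_{im})(c_j\psi_{jm})\,(A^2)_{ij}\Gamma_{ij}^{|m|-1}.$$
For $k\ge0$, the matrix $\Gamma^{\circ k}$ is positive semidefinite with unit diagonal. As $(A^2)_{II}\preceq\mathrm{Id}$, the Schur product theorem gives $(A^2)_{II}\circ\Gamma^{\circ k}\preceq\mathrm{Id}$, and the claim follows. □

## 2. The Erroneous Oracle near a Critical Point

Fix a failure probability $\beta\in(0,1)$ and a sufficiently large absolute constant $C_0$. Set
$$d=\frac{1-\varepsilon}{16},\qquad N=\Big\lceil\frac{C_0\log(2n)}{d\gamma\beta}\Big\rceil,\qquad\tau=\frac{d\gamma}{4\sqrt n},$$
$$T=N^6,\qquad B=N^{48},\qquad\nu=n^{-3/2}N^{-65},\qquad r=\nu^2.$$
The powers of $N$ are chosen to keep the proofs short and are not optimized.

Let $w$ satisfy $\|\nabla f(w)\|\le r^2/2$. Write $A=\nabla^2f(w)$, and let $\alpha_i\le1$ be the norm of the $i$th row of $A$. One query evaluates
$$G(y):=\frac{\|y\|}{r}\,\mathcal O\Big(w+\frac{ry}{\|y\|}\Big),\qquad G(0):=0.$$
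Inequality (1) immediately gives the following description.

**Lemma 2.1** (local products). *With a CWEO,*
$$G(y)_i=\kappa_i\,(Ay+R(y))_i,\qquad\kappa_i\in[1-\varepsilon,1+\varepsilon],\qquad\|R(y)\|\le r\|y\|.$$

The factors $\kappa_i$ may change with every query, which is what Example 1.1 exploits. Our aim is to replace them by factors that are still unknown but are *fixed*. For a fixed positive diagonal $D$, the matrix $DA$ has a negative eigenvalue exactly when $A$ does.

## 3. Methods

### 3.1. The Debiased Product

We first *calibrate*. Draw independent standard Gaussian vectors $z^1,\dots,z^N\in\mathbb R^n$ and set
$$\hat\alpha_i=\frac14\Big(\frac1N\sum_{k}G(z^k)_i^2\Big)^{1/2},\qquad I=\{i:\hat\alpha_i\ge\tau\}.$$
For the analysis only, write $H=A_{II}$ and $D=\operatorname{diag}(\hat\alpha_i/\alpha_i)_{i\in I}$.

Algorithm 1 estimates $DHx$. It reads only the signs of its queries, so the oracle cannot influence it. It uses
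$$\mathcal T=\{e^{k/N}:k\in\mathbb Z\}\cap[\nu,1/\nu],\qquad \Psi(s)=\operatorname{erf}(s/\sqrt2)^3,\qquad c_*=\int_0^\infty\frac{\Psi(s)}{s^2}\,ds.$$

**Algorithm 1: Debiased Product, $\mathrm{DP}(x)$**

*Input:* $x\in\mathbb R^I$. If $x=0$, return $0$. Otherwise let $\bar x=x/\|x\|$.

1. Draw fresh standard Gaussian vectors $z^1,z^2,z^3\in\mathbb R^n$. For $i\in I$ set
$$Y_i=\frac1N\sum_{t\in\mathcal T}\frac1t\prod_{j=1}^3\frac{\operatorname{sign}G(t\bar x+z^j)_i+\operatorname{sign}G(t\bar x-z^j)_i}{2}.$$
2. Perform Step 1 independently $B$ times, and let $\bar Y$ be the average.
3. Return $(\|x\|/c_*)\,\hat\alpha\circ\bar Y$.

### 3.2. The Reweighted Curvature Search

Removing the bias does not finish the job, because the remaining noise can still exceed a signal of size $n^{-1/2}$. Algorithm 2 therefore restarts the power method several times. Each new starting vector puts its variance on the coordinates where the previous run saw large gradients. We will show that a run can fail only if this update doubles a measure of the starting variance along the escape direction.

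**Algorithm 2: Reweighted Curvature Search (RCS)**

*Input:* $w$ with $\|\nabla f(w)\|\le r^2/2$.

1. Calibrate. If $I=\emptyset$, return "none". Let $\pi$ be the uniform distribution on $I$.
2. Repeat for $N$ epochs:
   - Set $x^0_i=\sqrt{\pi_i}\,\zeta_i/\hat\alpha_i$ for $i\in I$, with fresh standard Gaussians $\zeta_i$.
   - For $t=0,\dots,T-1$:
     - retrieve $\hat g^t=G(x^t)_I$ and set $q^t_i=(\hat g^t_i)^2/\|\hat g^t\|^2$ (uniform if $\hat g^t=0$);
     - compute $p^t=\mathrm{DP}(x^t)$ and set $x^{t+1}=x^t-p^t$;
     - if $p^t\ne0$ and $p=p^t/\|p^t\|$ satisfies $\min_{\ell\ge d\gamma/2}\|\mathrm{DP}(p)+\ell p\|\le d^2\gamma/8$, return $p$.
   - Replace $\pi$ by $\pi^+=\frac1T\sum_{t<T}q^t$.
3. Return "none".

### 3.3. The Second-Order Erroneous Gradient

**Algorithm 3: Second-Order Erroneous Gradient (SEG)**

*Input:* $w=0$, $\gamma'=d\gamma/4$, $\beta=\frac1{10}(1+4\Delta/\gamma'^3)^{-1}$ and $\omega=\min\{\delta,r^2/2\}$.

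1. Retrieve $\hat g=\mathcal O(w)$. If $\|\hat g\|>(1-\varepsilon)\omega$, set $w\leftarrow w-\eta\hat g$ and repeat Step 1.
2. Run RCS at $w$. If it returns $p$, set $w\leftarrow w+\gamma'p$ and go to Step 1. Otherwise output $w$.

## 4. Robustness with a CWEO

In this section the oracle is a CWEO. The first three results are proved in Appendix A, and the last in Appendix B.

**Lemma 4.1** (calibration). *With probability $1-O(1/N)$:*

1. *every $i\in I$ satisfies $\alpha_i\ge\tau$ and $d\le D_{ii}\le1$;*
2. *zeroing the rows and columns outside $I$ changes $A$ by at most $\gamma/2$ in norm.*

The *ideal* version of DP uses $\operatorname{sign}(A(t\bar x\pm z^j))_i$ in place of $\operatorname{sign}G(t\bar x\pm z^j)_i$. The proof of Theorem 4.3 shows that the two versions agree throughout RCS with high probability.

**Lemma 4.2** (debiased product). *Condition on a calibration satisfying Lemma 4.1, and fix $x,v\in\mathbb R^I$. The ideal version satisfies $\mathrm{DP}(x)=DHx+b+\xi$, where $b$ is deterministic, $\mathbb E\xi=0$, and*
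$$\|b\|\lesssim\sqrt n\,\nu\|x\|,\qquad\mathbb E\|\xi\|^2\lesssim\frac{\|Hx\|^2}B,\qquad\mathbb E\langle v,\xi\rangle^2\lesssim\frac1B\sum_{i\in I}\frac{v_i^2(Hx)_i^2}{\alpha_i^2}.$$

The third estimate is the one that the reweighting exploits.

**Theorem 4.3** (negative curvature with a CWEO). *Suppose that $\|\nabla f(w)\|\le r^2/2$. RCS makes at most $N^{60}$ queries, all within distance $r$ of $w$. With probability at least $1-\beta$:*

1. *any returned vector $p$ has unit norm and satisfies $p^\top\nabla^2f(w)p\le-(1-\varepsilon)\gamma/64$;*
2. *if $\lambda_{\min}(\nabla^2f(w))\le-\gamma$, then a vector is returned.*

**Theorem 4.4** (SEG guarantees). *Let $f\in\mathcal F(\Delta)$. With probability at least $0.9$, SEG outputs a $(\delta,\gamma)$-SOSP, and its number of queries is at most*

1. $(n^{12}+\delta^{-2})\cdot\mathrm{poly}\big(\log n,\Delta,\tfrac1\gamma,\tfrac1{1-\varepsilon}\big)$ *in general;*
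2. $\mathrm{poly}\big(\log n,\log\tfrac1\delta,K,\Delta,\tfrac1\gamma,\tfrac1{1-\varepsilon}\big)$ *if $f$ satisfies $\mathrm{EB}(K)$.*

The method does not need to know $K$.

**Remark 4.5** (box constraints). Restricting a CWEO to a subset of the coordinates gives a CWEO for the restricted function, however large the other partial derivatives are. At a near-stationary point of a box, Theorem 4.3 therefore applies to the coordinates at distance at least $r$ from their bounds, and all of its queries are feasible.

## 5. Analysis with a General EO

An EO does not preserve signs, and it can hide the escape direction completely.

**Theorem 5.1** (EO lower bound). *There is an absolute constant $K$ with the following property. For every method making at most $Q$ queries, there are an EO and a function $f\in\mathcal F(1)$ satisfying $\mathrm{EB}(K)$ on which the method outputs a $(\frac14,\frac1{10})$-SOSP with probability at most $2(Q+1)e^{-\varepsilon^2n/32}$.*

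*Proof.* For a unit vector $u$, write $s=\langle u,x\rangle$ and let $f(x)=\frac18\|x\|^2+\frac12\cos s$. Then
$$\nabla f(x)=\tfrac14x-\tfrac12(\sin s)u,\qquad\nabla^2f(x)=\tfrac14\mathrm{Id}-\tfrac12(\cos s)uu^\top,$$
so $f\in\mathcal F(1)$. The function $s-2\sin s$ has three zeros, all simple, and grows linearly. Hence $\mathrm{EB}(K)$ holds with an absolute $K$.

Call $x$ *blind* if $|s|\le\varepsilon\|x\|/4$. At a blind point,
$$\|x/4-\nabla f(x)\|\le\varepsilon\|x\|/8\le\varepsilon\|\nabla f(x)\|.$$
Let the oracle answer $x/4$ at blind points, and the true gradient elsewhere. No blind point is an SOSP. Indeed, $\|\nabla f(x)\|\le\frac14$ forces $\|x\|\le3$, so $|s|\le\frac34$ and $u^\top\nabla^2f(x)u<-\frac1{10}$.

Now draw $u$ uniformly from the sphere. Fix the method's coins and run it with the answers $x\mapsto x/4$. Its queries and its output are at most $Q+1$ points that do not depend on $u$. By the spherical cap bound, each fails to be blind with probability at most $2e^{-\varepsilon^2n/32}$. If all are blind, this run is the actual run, and it fails. Averaging over the coins gives a suitable $u$. □

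The exponent has the right order in both $n$ and $\varepsilon$, as we prove in Appendix C.

**Theorem 5.2** (EO upper bound). *With an EO, a $(\delta,\gamma)$-SOSP of any $f\in\mathcal F(\Delta)$ can be found with probability at least $0.9$ in $C\exp(C_\gamma\varepsilon^2n)$ queries. Here $C_\gamma$ depends only on $\gamma$, and $C$ only on $\varepsilon,\delta,\gamma,\Delta$.*

## 6. Degenerate Scenarios

With exact gradients, a polylogarithmic bound needs no error bound. With a CWEO it does, because a tiny slope can fix the signs of all partial derivatives and mask the curvature underneath. The following is proved in Appendix D.

**Theorem 6.1** (CWEO lower bound). *There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$. For every method making at most $\varepsilon\sqrt n/20-1$ queries, there are a CWEO and a function $f\in\mathcal F(1)$ on which the output $w$ satisfies $\nabla^2f(w)\succeq-(c/\log n)\,\mathrm{Id}$ with probability less than $1/4$.*

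In particular, for fixed $\varepsilon$, any bound of the form $n^\sigma\,\mathrm{poly}(\log n,\Delta,1/\delta,1/\gamma)$ valid on all of $\mathcal F(\Delta)$ has $\sigma\ge1/2$.

## 7. Conclusions and Future Work

Without constraints, the EO and the CWEO satisfy the same first-order guarantee (4). At second order they are exponentially far apart, and the difference comes from sign preservation.

Two questions remain open. The first is the exact exponent of $n$ for a CWEO without an error bound, which we only place in $[1/2,12]$. The second is whether a practical method attains a polylogarithmic bound, since the powers of $\log n$ and $1/\gamma$ in our analysis are large.

## References

Avdiukhin, D. and Yaroslavtsev, G. Escaping saddle points with compressed SGD. *NeurIPS*, 2021.

Chewi, S., Bubeck, S., and Salim, A. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.

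Cohen, M. B. and Peng, R. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

Davis, D., Díaz, M., and Drusvyatskiy, D. Escaping strict saddle points of the Moreau envelope in nonsmooth optimization. *SIAM Journal on Optimization*, 2022.

Hallak, N. and Levy, K. Y. A study of first-order methods with a deterministic relative-error gradient oracle. *ICML*, 2024.

Hardt, M. and Price, E. The noisy power method: A meta algorithm with applications. *NeurIPS*, 2014.

Jin, C., Ge, R., Netrapalli, P., Kakade, S. M., and Jordan, M. I. How to escape saddle points efficiently. *ICML*, 2017.

Jin, C., Liu, L. T., Ge, R., and Jordan, M. I. On the local minima of the empirical risk. *NeurIPS*, 2018.

Knudson, K., Saab, R., and Ward, R. One-bit compressive sensing with norm estimation. *IEEE Transactions on Information Theory*, 2016.

Li, S. and Wright, S. J. A randomized algorithm for nonconvex minimization with inexact evaluations and complexity guarantees. arXiv:2310.18841, 2023.

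Luo, Z.-Q. and Tseng, P. Error bounds and convergence analysis of feasible descent methods: A general approach. *Annals of Operations Research*, 1993.

Simchowitz, M., El Alaoui, A., and Recht, B. On the gap between strict-saddles and true convexity: An $\Omega(\log d)$ lower bound for eigenvector approximation. arXiv:1704.04548, 2017.

Vasin, A. and Gasnikov, A. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

Vernimmen, P. and Glineur, F. Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145, 2025.

Yin, D., Chen, Y., Ramchandran, K., and Bartlett, P. Defending against saddle point attack in Byzantine-robust distributed learning. *ICML*, 2019.

## A. Proofs for the Curvature Search

By the choice of $C_0$, the number $N$ exceeds any required absolute multiple of $\log(2n)/(d\gamma\beta)$. In particular $\log(1/\nu)\le N/3$, so $|\mathcal T|\le N^2$. RCS therefore makes at most $N+NT(1+12BN^2)\le N^{60}$ queries. With probability $1-O(1/N)$, all the Gaussian vectors it draws have norm at most $N\sqrt n$.

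*Proof of Lemma 4.1.* By chi-square concentration, with probability $1-2ne^{-\Omega(N)}$ the root mean square of $((Az^k)_i)_{k\le N}$ lies in $[\alpha_i/2,3\alpha_i/2]$ for every $i$. Also $\|R(z^k)\|\le rN\sqrt n\le\tau/4$. Lemma 2.1 then gives
$$\tfrac{1-\varepsilon}4\big(\tfrac12\alpha_i-\tfrac14\tau\big)\le\hat\alpha_i\le\tfrac34\alpha_i+\tfrac18\tau .$$
Thus $i\in I$ implies $\alpha_i\ge\tau$, and $\alpha_i\ge\tau$ implies $d\alpha_i\le\hat\alpha_i\le\alpha_i$. This proves the first claim.

It also shows that $\alpha_i\le\tau/d=\gamma/(4\sqrt n)$ for $i\notin I$. These rows have total Frobenius norm at most $\gamma/4$, and so do the corresponding columns. □

*Proof of Lemma 4.2.* By homogeneity assume $\|x\|=1$. Fix $i\in I$, and put $m=|(Hx)_i|/\alpha_i\le1$ and $Z=\max_{j\le3}|(Az^j)_i|/\alpha_i$. Then $\Pr(Z<s)=\Psi(s)\le s^3$.

For reals with $|y|\neq|z|$ we have $\frac12[\operatorname{sign}(y+z)+\operatorname{sign}(y-z)]=\operatorname{sign}(y)\mathbb 1_{|y|>|z|}$. Hence, almost surely,
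$$Y_i=\operatorname{sign}((Hx)_i)\,\frac1N\sum_{t\in\mathcal T}\frac{\mathbb 1_{tm>Z}}t.\tag{5}$$
If $m=0$ then $Y_i=0$, so assume $m>0$.

*Second moment.* Summing the geometric series in (5) gives $|Y_i|\le2m/Z$. Since $\mathbb EZ^{-2}\le3$, we get $\mathbb EY_i^2\le12m^2$.

*Mean.* We have $\mathbb E|Y_i|=\frac1N\sum_{t\in\mathcal T}\Psi(tm)/t$. Since $\Psi(s)\le\min\{1,s^3\}$, extending the sum to all $t=e^{k/N}$ changes it by $O(\nu)$. The extended sum is
$$m\cdot\frac1N\sum_{k\in\mathbb Z}F\Big(\frac kN+\log m\Big),\qquad F(s)=e^{-s}\Psi(e^s),\qquad\int_{\mathbb R}F=c_*.$$

The function $F$ is entire. On the sector $|\arg z|\le\pi/8$ we have $|\operatorname{erf}z|\lesssim\min\{1,|z|\}$, so $|F(s)|\lesssim e^{-|\operatorname{Re}s|}$ for $|\operatorname{Im}s|\le\pi/8$. Shifting the contour shows that the Fourier transform of $F$ at angular frequency $y$ is $O(e^{-\pi|y|/8})$. By Poisson summation, the extended sum equals $m(c_*+O(e^{-N}))$. As $e^{-N}\le\nu$,
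$$\big|\mathbb EY_i-c_*(Hx)_i/\alpha_i\big|\lesssim\nu.$$

Finally, $\mathrm{DP}(x)_i=D_{ii}\alpha_i\bar Y_i/c_*$ with $D_{ii},\alpha_i\le1$. The bounds on $b$ and on $\mathbb E\|\xi\|^2$ follow by summing over $i$. The third bound is Lemma 1.3 with $c_i=v_iD_{ii}$. □

*Proof of Theorem 4.3.* Condition on a calibration satisfying Lemma 4.1. Each exceptional event below has probability $O(1/N)$, so their total probability is at most $\beta$. The proof has six parts.

**Part 1: Passing to the ideal run.** Suppose $\|z^j\|\le N\sqrt n$. By Lemma 2.1, a sign read by DP can differ from its ideal value only if
$$|(A(t\bar x\pm z^j))_i|\le r(1/\nu+N\sqrt n)\le2\nu.$$
Given the history before $z^j$ is drawn, the quantity inside the absolute value is Gaussian with standard deviation $\alpha_i\ge\tau$. The event therefore has probability at most $2\nu/\tau\le\nu N\sqrt n$. At most $nN^{60}$ signs are read, and $n^{3/2}N^{61}\nu=N^{-4}$. The actual and ideal runs coincide until the first discrepancy, so it suffices to analyze the ideal run.

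**Part 2: Soundness.** Let $\theta=N^{-20}$. There are at most $2N^7$ calls to DP, and $B\theta^2=N^8$. Apply Lemma 4.2 and Markov's inequality to each call, conditionally on the past. Outside an exceptional event, every call satisfies
$$\|\xi\|\le\theta\|Hx\|.\tag{6}$$
In particular, every tested unit vector $p$ satisfies
$$\|\mathrm{DP}(p)-DHp\|\le d^2\gamma/16.\tag{7}$$
If $p$ is returned, then $DHp=-\ell p+e$ with $\ell\ge d\gamma/2$ and $\|e\|\le d^2\gamma/4$. Hence
$$p^\top Ap=-\ell\,p^\top D^{-1}p+p^\top D^{-1}e\le-\frac{d\gamma}2+\frac{d\gamma}4=-\frac{d\gamma}4 .$$
This is the first claim. For the second, assume $\lambda_{\min}(A)\le-\gamma$. Then $I\neq\emptyset$ and $\lambda_{\min}(H)\le-\gamma/2$.

**Part 3: Choosing an epoch.** Let $S=D^{1/2}HD^{1/2}$, so $\|S\|\le1$. Let $-\lambda$ be its least eigenvalue and $u$ a corresponding unit eigenvector. Then $\lambda\ge d\gamma/2\ge2/N$. Put $\mu=1+\lambda$ and $v=D^{-1/2}u$. Since $HDv=-\lambda v$ and $\|Dv\|\le1$,
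$$v^\top DH=-\lambda v^\top,\qquad1\le\|v\|\le d^{-1/2},\qquad|v_i|\le\alpha_i/\lambda.\tag{8}$$
For a probability vector $\pi$ on $I$, define the potential
$$\Phi(\pi)=\sum_i\pi_i\,v_i^2/\alpha_i^2 .$$

Given the past, $\langle v,x^0\rangle$ is a centered Gaussian with variance at least $\Phi(\pi)$. Also $\mathbb E\|Hx^0\|^2\le d^{-2}$ and $\mathbb E\|x^0\|^2\le\tau^{-2}$. So, outside an exceptional event, all $N$ epochs satisfy
$$|\langle v,x^0\rangle|\ge N^{-2}\sqrt{\Phi(\pi)},\qquad\|Hx^0\|\le N^2,\qquad\|x^0\|\le N^2\sqrt n.\tag{9}$$
As with (6), we may also assume that every call to DP satisfies
$$|\langle v,\xi\rangle|\le\theta\Big(\sum_iv_i^2(Hx)_i^2/\alpha_i^2\Big)^{1/2}.\tag{10}$$

The rest of the argument is deterministic. Suppose that no vector is returned. Initially $\Phi\ge1/n$, and (8) gives $\Phi\le N^2$ at all times. Since $2^N>nN^2$, the potential cannot double in every epoch. Fix the first epoch in which it does not. In that epoch,
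$$\Phi(\pi^+)\le2\Phi(\pi),\qquad\Phi(\pi)\ge1/n.\tag{11}$$

**Part 4: The iterates grow at rate at most $\mu$.** Write $p^t=DHx^t+b^t+\xi^t$, and set
$$y^t=D^{1/2}Hx^t,\qquad e^t=D^{-1/2}(b^t+\xi^t).$$
Then
$$p^t=D^{1/2}(y^t+e^t),\qquad y^{t+1}=(\mathrm{Id}-S)y^t-Se^t.\tag{12}$$
By (6) and Lemma 4.2,
$$\|e^t\|\le N\theta\|y^t\|+N\sqrt n\,\nu\|x^t\|.\tag{13}$$

Let $M_t=\|y^t\|+\theta\|x^t\|/\sqrt n$. Since $n\nu\le\theta^2$, (13) gives $\|e^t\|\le N\theta M_t$. Using $\|\mathrm{Id}-S\|=\mu$ and $\|x^{t+1}\|\le\|x^t\|+\|y^t\|+\|e^t\|$, we obtain $M_{t+1}\le(\mu+3N\theta)M_t$. By (9), $M_0\le2N^2$. Therefore, for $t\le T$,
$$M_t\le4N^2\mu^t,\qquad N\sqrt n\,\nu\|x^t\|\le4N^{-42}\mu^t/\sqrt n.\tag{14}$$

**Part 5: The escape component grows at rate $\mu$.** Let $s_t=\langle v,x^t\rangle$. By (8),
$$s_{t+1}=\mu s_t-\langle v,b^t+\xi^t\rangle.$$
Lemma 2.1 gives $|(Hx^t)_i|\le|\hat g^t_i|/(1-\varepsilon)+|R(x^t)_i|$ and $\|\hat g^t\|\le2M_t/\sqrt d$. Together with (8), this yields
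$$\Big(\sum_i\frac{v_i^2(Hx^t)_i^2}{\alpha_i^2}\Big)^{1/2}\le\frac{\|\hat g^t\|\sqrt{\Phi(q^t)}}{1-\varepsilon}+\frac{r\|x^t\|}\lambda\le N^2M_t\sqrt{\Phi(q^t)}+Nr\|x^t\|.$$
Since $\Phi$ is linear and nonnegative, $\Phi(q^t)\le T\Phi(\pi^+)\le2N^6\Phi(\pi)$. Combining (10), (11) and (14),
$$|\langle v,b^t+\xi^t\rangle|\le6N^{-13}\mu^t\sqrt{\Phi(\pi)}+2N\sqrt n\,\nu\|x^t\|\le7N^{-13}\mu^t\sqrt{\Phi(\pi)}.$$
Summing over at most $N^6$ steps and using (9), we find
$$|s_t|\ge(N^{-2}-7N^{-7})\,\mu^t\sqrt{\Phi(\pi)}\ge\frac{\mu^t}{2N^2\sqrt n}.$$
Since $\langle u,y^t\rangle=-\lambda s_t$, it follows that for $t\le T$,
$$\|y^t\|\ge\frac{\mu^t}{N^3\sqrt n}.\tag{15}$$
Substituting (14) and (15) into (13) gives $\|e^t\|\le2N^{-19}\|y^t\|$ for $t<T$.

**Part 6: Some iterate passes the test.** By (9) and (15), $\|y^T\|/\|y^0\|\ge\mu^T/(N^5\sqrt n)\ge\mu^Te^{-N}$. So some $t<T$ has $\|y^{t+1}\|\ge\mu(1-N^{-5})\|y^t\|$.

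Put $P=\mathrm{Id}-S$. By (12), $\|Py^t\|\ge(\mu-3N^{-5})\|y^t\|$. The spectrum of $P$ lies in $[0,\mu]$, so $(\mu\,\mathrm{Id}-P)^2\preceq\mu^2\mathrm{Id}-P^2$. Hence
$$\|(S+\lambda\,\mathrm{Id})y^t\|^2\le12N^{-5}\|y^t\|^2.$$

Now $(DH+\lambda\,\mathrm{Id})p^t=D^{1/2}(S+\lambda\,\mathrm{Id})(y^t+e^t)$ has norm at most $4N^{-5/2}\|y^t\|$, while $\|p^t\|\ge\frac12\sqrt d\,\|y^t\|>0$. Thus $p=p^t/\|p^t\|$ satisfies
$$\|DHp+\lambda p\|\le8N^{-5/2}d^{-1/2}\le d^2\gamma/16.$$
By (7), $p$ passes the test with $\ell=\lambda$. This contradicts the assumption that no vector is returned. □

## B. Proof of Theorem 4.4

RCS is called only when $\|\nabla f(w)\|\le\omega\le r^2/2$, so Theorem 4.3 applies. If a call behaves as in that theorem and returns $p$, then (2) gives
$$f(w+\gamma'p)-f(w)\le\omega\gamma'-\tfrac12\gamma'^3+\tfrac16\gamma'^3\le-\tfrac14\gamma'^3.$$
Gradient steps never increase $f$. By a union bound, with probability at least $0.9$ there are at most $1+4\Delta/\gamma'^3$ calls and all behave as in Theorem 4.3. The output is then a $(\delta,\gamma)$-SOSP. It remains to count the gradient steps.

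**The general case.** Every gradient step starts at a point whose gradient norm is at least $\omega_0=(1-\varepsilon)\omega/2$. By (4) there are at most $\Delta/(a\omega_0^2)$ such steps. Since $\omega^{-2}\le\delta^{-2}+4n^{12}N^{520}$, the first bound follows.

**The case of an error bound.** Write $g_t=\|\nabla f(w^t)\|$, and call a gradient step *small* if $g_t\le\bar g:=a/(5K^3)$. At most $\Delta/(a\bar g^2)$ gradient steps are not small. It therefore suffices to show that every run of consecutive small steps has length $O(K^2a^{-1}\log(1/\omega_0))$.

Along such a run, let $\bar w^t$ be a critical point nearest to $w^t$, and put $E_t=f(w^t)-f(\bar w^t)$. By smoothness and $\mathrm{EB}(K)$,
$$|E_t|\le\tfrac12K^2g_t^2\le1.$$
By (4), $g_{t+1}\le\frac32g_t$, so $\|\bar w^{t+1}-\bar w^t\|\le3Kg_t$. Applying (3) to these two critical points gives
$$|f(\bar w^{t+1})-f(\bar w^t)|\le\tfrac{27}{12}K^3g_t^3\le\tfrac a2g_t^2.$$
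Combining this with (4), we obtain
$$E_{t+1}\le E_t-\frac a2g_t^2\le E_t-\frac a{4K^2}\big(|E_t|+\omega_0^2\big).$$

While $E_t\ge0$, the quantity $E_t+\omega_0^2$ contracts by the factor $1-a/(4K^2)$ at each step. Once $E_t<0$, it stays negative, and $|E_t|+\omega_0^2$ expands by the factor $1+a/(4K^2)$. Since $|E_t|+\omega_0^2\in[\omega_0^2,2]$ throughout, both phases have the claimed length. □

## C. Proof of Theorem 5.2

In this appendix $T$ and $r$ are new parameters that depend only on $\varepsilon$ and $\gamma$. We choose $T$ large first, and then $r$ small. The notation $O_T(\cdot)$ hides constants depending on $T,\varepsilon,\gamma$, but not on $n$ or $r$.

Let $\|\nabla f(w)\|\le r^2$ and $A=\nabla^2f(w)$. A *trial* draws a uniform unit vector $v$ and takes $T$ gradient steps from $w^0=w+rv$. It *succeeds* if the oracle's answers satisfy $\sum_{t<T}\|\hat g^t\|^2\ge br^2$, where $b=8/a$.

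We have $f(w^0)\le f(w)+r^2$ and $\|\hat g^t\|\le2\|\nabla f(w^t)\|$. By (4), a success therefore certifies $f(w^T)\le f(w)-r^2$. In a failed trial, Cauchy–Schwarz shows that $y^t=w^t-w$ satisfies
$$\|y^t\|\le r(1+\sqrt{bt}),\qquad t\le T.\tag{16}$$

Suppose $Au=-\lambda u$ with $\|u\|=1$ and $\lambda\ge\gamma$. Put $\vartheta=13\varepsilon/\sqrt\gamma$. We show that a trial succeeds with probability at least $ce^{-C_\gamma\varepsilon^2n}$, where $c>0$ is absolute.

**Case 1: $\vartheta\le1/2$.** Here $\varepsilon\le\frac12$, $b\le256$ and $\eta\in[\frac18,\frac14]$. In a failed trial, (1) and (16) give $\|\hat g^t-Ay^t\|\le2\varepsilon\|\hat g^t\|+O_T(r^2)$. Unrolling the recursion for $\langle u,y^t\rangle$ and applying Cauchy–Schwarz,
$$\frac{|\langle u,y^T\rangle|}{(1+\eta\lambda)^T}\ge r|\langle u,v\rangle|-\frac{2\varepsilon\eta\cdot16r}{\sqrt{2\eta\gamma}}-O_T(r^2)\ge r\Big(|\langle u,v\rangle|-\frac{12\varepsilon}{\sqrt\gamma}\Big)-O_T(r^2).$$
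If $|\langle u,v\rangle|\ge\vartheta$, then $\|y^T\|\ge(1+\gamma/8)^T\varepsilon r/2$. For large $T$ this contradicts (16), so the trial succeeds.

To bound the probability of this event, write $v=\zeta/\|\zeta\|$ with $\zeta$ standard Gaussian. It suffices that $\langle u,\zeta\rangle^2\ge3\vartheta^2n$ and that the component of $\zeta$ orthogonal to $u$ has squared norm at most $2n$. These independent events have joint probability at least $ce^{-O(\vartheta^2n)}$.

**Case 2: $\vartheta>1/2$.** By a covering argument, $\|v-u\|\le\gamma/4$ with probability at least $(\gamma/9)^n$. This is at least $e^{-C_\gamma\varepsilon^2n}$, because $\varepsilon^2>\gamma/676$. On this event $v^\top Av\le-\gamma/2$, so (2) and (4) give
$$f(w^t)-f(w)\le-\gamma r^2/4+O(r^3)\qquad\text{for all }t\le T.$$
If the trial fails, (3) and (16) then imply $\|\nabla f(w^t)\|\,\|y^t\|\ge\gamma r^2/4$ for small $r$. Hence
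$$\sum_{t<T}\|\hat g^t\|^2\ge\frac{(1-\varepsilon)^2\gamma^2r^2}{16}\sum_{t<T}\frac1{(1+\sqrt{bt})^2}.$$
The series diverges, so the right side exceeds $br^2$ for large $T$. This contradicts failure.

**The method.** Take gradient steps until $\|\hat g\|\le(1-\varepsilon)\min\{\delta,r^2\}$. Then run up to
$$\big\lceil c^{-1}e^{C_\gamma\varepsilon^2n}\log\big(10(1+\Delta/r^2)\big)\big\rceil$$
trials. After a success, continue from its endpoint. If no trial succeeds, output the current point.

There are at most $\Delta/r^2$ successes. By (4), the number of gradient steps outside trials is bounded independently of $n$. A union bound over the rounds of trials completes the proof. □

## D. Proof of Theorem 6.1

**Part 1: A random field.** Take independent standard Gaussians $\xi_k,\xi'_k$, and let
$$s(x)=\frac1{\sqrt{n2^n}}\sum_{k\in\{\pm1\}^n}\big(\xi_k\cos\langle k,x\rangle+\xi_k'\sin\langle k,x\rangle\big).$$
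For each fixed $x$, we have $s(x)\sim\mathcal N(0,1/n)$ and $\nabla s(x)\sim\mathcal N(0,\mathrm{Id}/n)$.

Let $\ell=C_1\sqrt{\log n}$, where $C_1\ge3$ is a large absolute constant. Let $\mathcal E$ be the event that the derivatives of $s$ of orders $1$, $2$ and $3$ have operator norm at most $\ell$ on all of $\mathbb R^n$. We claim that $\Pr(\mathcal E)\ge0.9$.

For $j\le3$ and unit vectors $v_1,\dots,v_j$, consider $p(x)=\nabla^js(x)[v_1,\dots,v_j]$. By the Hölder and Khintchine inequalities, $p(x)$ is Gaussian with variance
$$\frac1n\,\mathbb E_k\prod_{l\le j}\langle k,v_l\rangle^2\le\frac{15}n.$$
All frequencies of $p$ lie in $\{\pm1\}^n$, so $\partial_ip(x)=p(x+\frac\pi2e_i)$. Hence $\sup|p|$ is at most twice the maximum of $|p|$ over a grid of mesh at most $1/n$ in $[0,2\pi)^n$, which can be chosen with at most $(7n)^n$ points. Restricting each $v_l$ to a $\frac16$-net of the sphere, of size at most $13^n$, loses another factor of at most $2$. A union bound over these $e^{O(n\log n)}$ Gaussian variables proves the claim.

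**Part 2: The function.** Let $P=\varepsilon\sqrt n/2$. We may assume $P\ge10$, since otherwise the theorem is vacuous. Fix a smooth function $\psi\ge0$ supported in $(0,1)$ with integral $1$. Let $h$ be a $P$-periodic function with $h'=\psi-1/P$ on $[0,P]$. Its oscillation and its first three derivatives are bounded by absolute constants.

Draw $U$ uniformly from $[0,P]$, independently of $s$, and define
$$f(x)=\kappa\Big[h\Big(\frac{\langle\mathbf 1,x\rangle}{\sqrt n}+U\Big)+\cos\frac{s(x)}\ell\Big].$$
For a small absolute constant $\kappa>0$, the event $\mathcal E$ implies $f\in\mathcal F(1)$.

**Part 3: Blind points.** Call $x$ *blind* if the argument of $h$ lies outside $[0,1]+P\mathbb Z$ and
$$|s(x)|\le\ell/\sqrt n,\qquad\|\nabla s(x)\|_\infty\le\ell/\sqrt n,\qquad\|\nabla s(x)\|^2\ge\tfrac12 .$$
For large $n$, a fixed point fails to be blind with probability at most $1/P+2/n\le2/P$.

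At a blind point,
$$\Big|\nabla f(x)_i+\frac{2\kappa}{\varepsilon n}\Big|\le\frac{\kappa\,|s(x)|\,|\partial_is(x)|}{\ell^2}\le\frac\kappa n .$$
It follows that $\varepsilon|\nabla f(x)_i|\ge(2-\varepsilon)\kappa/n\ge\kappa/n$. So the constant vector $-\frac{2\kappa}{\varepsilon n}\mathbf 1$ is a valid CWEO answer at every blind point. Let the oracle return it there, and the true gradient elsewhere.

At a blind point $h''=0$, so
$$\frac{\nabla^2f}\kappa=-\cos\Big(\frac s\ell\Big)\frac{\nabla s\nabla s^\top}{\ell^2}-\sin\Big(\frac s\ell\Big)\frac{\nabla^2s}\ell .$$
On $\mathcal E$, and for large $n$, this gives
$$\lambda_{\min}(\nabla^2f(x))\le\kappa\Big(-\frac1{4\ell^2}+\frac1{\sqrt n}\Big)<-\frac{\kappa}{8\ell^2}=:-\frac c{\log n}.$$

**Part 4: Conclusion.** Fix the method's coins and run it with the constant answer. Its queries and its output are at most $P/10$ points that do not depend on $(s,U)$. With probability at least $0.8$ all of them are blind. In that case this run is the actual run, and on $\mathcal E$ it fails.

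Conditionally on $\mathcal E$, the method therefore succeeds with probability at most $0.2/0.9<1/4$. Averaging gives a realization $f\in\mathcal F(1)$ with the stated property. □
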